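\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathrsfs,amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\Sc}{\mathscr{S}}
\newcommand{\en}{\varepsilon_n}

\begin{document}
\title{\textbf{Normal Approximation for Repetitions of Tuples and Other Decomposable Statistics of an Absolutely Regular Sequence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Particles are allocated to cells by an absolutely regular sequence whose distribution depends on its length, and $N_w$ is the content of the cell~$w$. We prove that a statistic $\sum_w g_w(N_w)$ is asymptotically normal once its standard deviation exceeds a bound on the differences of the functions $g_w$ by a fixed power of the mixing length. For Markov chains, their functions and Gibbs sequences, we deduce that the number of $r$-fold repetitions among $n$ successive $s$-tuples, $s/\ln\ln n\to\infty$, is asymptotically normal if and only if its mean tends to infinity. The empirical entropy and the number of different tuples are also treated up to the exact Poisson threshold. Finally, we prove central limit theorems for the number of different subwords of a random word and for the size of its suffix tree. The proof rests on a concentration inequality for conditional variances.
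\end{abstract}

\section*{Introduction}

Let $X_1,X_2,\ldots$ be a stationary sequence of letters from a finite alphabet, and let $N_w$ be the number of $t\le n$ for which the $s$-tuple $X_t\ldots X_{t+s-1}$ equals the word $w$. Functionals of the form
\begin{equation}\label{Z}
Z=\sum_w g_w(N_w)
\end{equation}
are called {\it decomposable statistics}. The basic examples are
\begin{equation}\label{three}
\xi_r=\sum_w\binom{N_w}{r},\qquad \eta=\sum_w N_w\ln N_w,\qquad \zeta=\sum_w\I\{N_w\ge1\}.
\end{equation}
Here $\xi_r$, $r\ge2$, is the number of {\it $r$-fold repetitions} of tuples, $\ln n-\eta/n$ is their {\it empirical entropy}, and $\zeta$ is the number of {\it different} tuples.

When the tuples are so long that only a few repetitions occur, the limit laws are of Poisson type. This was found by A.~Zubkov and V.~Mikhailov~\cite{ZM} and extended to dependent letters in~\cite{KO,MSh}. Normal limits for independent letters go back to~\cite{M75}. For matches between two sequences of independent letters they were proved in~\cite{LHW,BKW} for $s$ up to a fixed fraction of the Poisson threshold.

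For dependent letters one can regard $\xi_r$ as a $U$-statistic. With this application in view, V.~Mikhailov and N.~Mezhennaya proved the following result, which we quote in abridged form ($\D$ denotes the variance).

\begin{theorem}[Theorem 4 of~\cite{MM}]
Let $U_n$ be an unnormalized $U$-statistic of order $r$ with uniformly bounded kernels. Let the underlying stationary sequences have absolute regularity coefficients at most $t^{-h(t)}$, where $h(t)\to\infty$. If $\D U_n\ge Cn^{2(r-1)+\varkappa}$ with $C,\varkappa>0$, then $U_n$ is asymptotically normal.
\end{theorem}

Theorem~2 of~\cite{MM}, which admits tuples of growing length, restricts the variance in the same way. For $r=2$ and independent letters this leaves at most the first third of the lengths at which repetitions occur, and none if the letters are equiprobable. Moreover, $\eta$ and $\zeta$ are not $U$-statistics of a fixed order. Results on them in particular regimes can be found in~\cite{GGG,RR,T09}.

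For {\it independent} particles, the number of occupied cells is asymptotically normal as soon as its variance tends to infinity~\cite{Dutko,HJ}. We prove a theorem of this kind for general decomposable statistics of absolutely regular sequences. Under exponential mixing it loses only a power of $\ln n$. For tuples we then remove this loss at the Poisson threshold and obtain necessary and sufficient conditions.

The theorem also allows words of all lengths to be counted at once. This gives normal limits for the number of different subwords and for the size of the suffix tree. The means of these quantities were studied in~\cite{JLS,JS}, and normal limits are known for tries built from independent strings (see~\cite{Jtries}). We know of no earlier limit law for either quantity.

\section{Limit Theorems}

For every $n$, let $Y_1,\ldots,Y_n$ be random finite subsets of a countable set of {\it cells}. At time $t$ one particle is put in each cell of $Y_t$. All objects may depend on $n$, and limits are taken as $n\to\infty$. Put
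$$
N_w=\sum_{t=1}^n\I\{w\in Y_t\},\qquad \lambda_w=\E N_w .
$$
The {\it absolute regularity coefficient} $\beta_n(m)$ is the maximum over $t$ of the total variation distance between the joint law of $(Y_u)_{u\le t}$ and $(Y_u)_{u\ge t+m}$ and the product of their laws. We assume that there are integers $m=m_n$ with
\begin{equation}\label{mix}
|Y_t|\le m,\quad \frac{m}{\ln n}\to\infty,\quad \frac mn\to0,\quad \beta_n(m)=O(n^{-a})\ \text{ for every }a.
\end{equation}
For tuples of length $O(\ln n)$ from an exponentially mixing sequence one may take $m=\lceil\ln^{3/2}n\rceil$.

The functions in~\eqref{Z} are assumed to satisfy $|g_w(k)|\le (nk)^{a_0}$ for some fixed $a_0>0$; in particular, $g_w(0)=0$. We write $g'(k)=g(k+1)-g(k)$, and $g''$, $g^{(j)}$ for the higher differences. Let $\Phi$ be the standard normal distribution function and
$$
\rho(Z)=\sup_x\Bigl|\Pp\bigl\{Z-\E Z\le x\sqrt{\D Z}\bigr\}-\Phi(x)\Bigr|.
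$$
We call $Z$ {\it asymptotically normal} if $\rho(Z)\to0$.

\begin{theorem}\label{main}
Let~\eqref{mix} hold, and let $A=A_n\ge1$ be such that for all cells~$w$
\begin{equation}\label{A}
|g_w'(k)|\le A,\quad (1+\lambda_w)|g_w''(k)|\le A\quad\text{whenever}\quad |k-\lambda_w|\le\frac{\lambda_w}{2}+m^2 .
\end{equation}
Put $\sigma^2=\D Z$. Then for all large $n$
\begin{equation}\label{bound}
\rho(Z)\le C\Bigl(\frac{m^6A}{\sigma}\Bigr)^{1/5},\qquad \E(Z-\E Z)^4\le C(\sigma+m^6A)^4,
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

Stationarity is not required, and the terms of $Z$ may cancel each other to any extent. For example, $A=O(m^2)$ for the number of cells with exactly $j$ particles, $j\ge1$ fixed. So this number is asymptotically normal whenever $\sigma/m^{8}\to\infty$. Some power of $m$ is needed: if each of $n/m$ independent particles is repeated $m$ times, then $N_w/m$ can have a Poisson limit.

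For the statistics~\eqref{three}, the condition on the variance follows from conditions on the one-dimensional distribution alone.

\begin{theorem}\label{expl}
For every $r\ge2$ there is a number $b$ with the following property. Let~\eqref{mix} hold, and let each $Y_t$ consist of one cell, which equals $w$ with probability $p_w$. Then

{\rm(a)} $\xi_r$ is asymptotically normal if $\max_w p_w\le m^{-b}$ and $\sum_w\lambda_w^r\ge m^b$;

{\rm(b)} $\eta$ is asymptotically normal if $\sum_w\min\{\lambda_w^2,1\}\ge m^b$;

{\rm(c)} $\zeta$ is asymptotically normal if $\sum_{w:\lambda_w\le\Lambda}\lambda_w^2\ge m^b$ for some fixed $\Lambda$.
\end{theorem}

The cells may be the classes of any equivalence relation on tuples. Thus the theorem also covers the $H$-equivalent tuples mentioned in~\cite{MM}.

Now let $(X_t)$ be a fixed stationary sequence over a finite alphabet $\A$, with $X_1$ not almost surely constant. Let $p(w)$ be the probability of the word $w$. We use the exponential $\psi$-mixing condition: for some $C,c>0$,
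\begin{equation}\label{psi}
|\Pp(B_1\cap B_2)-\Pp(B_1)\Pp(B_2)|\le Ce^{-cj}\,\Pp(B_1)\Pp(B_2)
\end{equation}
for all $t,j\ge1$ and all events $B_1$ and $B_2$ determined by $(X_u)_{u\le t}$ and $(X_u)_{u\ge t+j}$, respectively. In two places we also assume that for some $c>0$
\begin{equation}\label{energy}
p(wa)\ge c\,p(w)\quad\text{whenever }a\in\A,\ p(wa)>0 .
\end{equation}
Both conditions hold for irreducible aperiodic Markov chains of any order and for Gibbs measures of H\"older potentials on mixing subshifts of finite type~\cite{Bowen}. Condition~\eqref{psi} passes to letterwise functions of these sequences.

Denote by $s_0=s_0(n)$ the least length of a word with $0<p(w)\le1/n$.

\begin{theorem}\label{tuples}
Let~\eqref{psi} hold, and let the statistics~\eqref{three} be formed from the first $n$ tuples of length $s$, where $s/\ln\ln n\to\infty$. Then

{\rm(a)} $\xi_r$ is asymptotically normal if and only if $\E\xi_r\to\infty$;

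{\rm(b)} $\eta$ is asymptotically normal if and only if $\E\xi_2\to\infty$;

{\rm(c)} if also~\eqref{energy} holds and $(s-s_0)/\ln\ln n\to\infty$, then $\zeta$ is asymptotically normal if and only if $\E\xi_2\to\infty$.
\end{theorem}

\begin{remark}\label{rem}
If $(s_0-s)/\ln\ln n\to\infty$, then with probability tending to one every word of length $s$ and positive probability occurs, and $\zeta$ is degenerate. So two zones of width $O(\ln\ln n)$ are not decided: near $s_0$ for $\zeta$, and near zero for $\xi_r$ and $\eta$. There we have only the sufficient conditions of Theorems~\ref{main} and~\ref{expl}. Normality can fail in these zones: for $s=1$ and independent equiprobable letters, $\xi_2$ has a chi-square limit.
\end{remark}

Finally, let $\zeta^{(j)}_n$ be the number of different nonempty words, of all lengths, that occur at least $j$ times in $X_1\ldots X_n$. Then $\zeta^{(1)}_n$ is the subword complexity of this word, and $\zeta^{(2)}_n+1$ is the number of internal vertices of its noncompact suffix tree.

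\begin{theorem}\label{all}
{\rm(a)} Let the absolute regularity coefficient of $(X_t)$ satisfy $\beta(t)=O(t^{-a})$ for every $a$. Then $\D\zeta^{(1)}_n=n^{1+o(1)}$ and $\rho(\zeta^{(1)}_n)\le n^{-1/10+o(1)}$.

{\rm(b)} Let~\eqref{psi} and~\eqref{energy} hold. Then $\rho(\zeta^{(2)}_n)=O(n^{-c})$ for some $c>0$.
\end{theorem}

\section{On the Method of Proof}

The approach of~\cite{MM} is the method of moments for dependency graphs~\cite{J88,M91,TC}. It needs summands that involve a bounded number of observations, while each summand of~\eqref{Z} depends on the whole sequence. We use martingales instead. Let $\F_t$ be generated by $Y_1,\ldots,Y_t$, and put
$$
d_t=\E(Z|\F_t)-\E(Z|\F_{t-1}),\qquad Q=\sum_{t=1}^n d_t^2,\qquad V_t=\D(Z|\F_t).
$$
Since $V_t=\E(\sum_{u>t}d_u^2\,|\,\F_t)$, we have
\begin{equation}\label{varQ}
\D Q\le\sum_t\E d_t^4+2\sum_t\E\bigl(d_t^2(V_t-\E V_t)\bigr).
\end{equation}
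This step is taken from S.~Janson's theorem on $m$-dependent sums~\cite{J21}, where $V_t$ is almost nonrandom for elementary reasons.

For a nonlinear statistic $V_t$ depends on the whole past. Our main task is to show that $\sqrt{V_t}$ still exceeds $\sqrt{\E V_t}$ by at most $O(m^6A)$. We represent it as a norm in a Hilbert space and apply a one-sided Efron--Stein inequality for absolutely regular sequences. For independent variables, this treatment of norms and the passage from variances to tails are standard~\cite[Ch.~3]{BLM}. The use of second differences is akin to S.~Chatterjee's second order Poincar\'e inequalities~\cite{Ch}.

We need the following known results.

\begin{theorem}[C.~Heyde and B.~Brown~\cite{HB}]\label{HB}
If $Z-\E Z$ is a sum of martingale differences $d_t$ and $Q=\sum d_t^2$, then, with an absolute constant $C$,
$$
\rho(Z)\le C\Bigl(\frac{\sum_t\E d_t^4+\D Q}{(\D Z)^2}\Bigr)^{1/5}.
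$$
\end{theorem}

The theorem is often stated with $\sum\E(d_t^2|\F_{t-1})$ in place of $Q$. The two forms are equivalent, since the mean square difference of these sums is at most $\sum\E d_t^4$.

We also use Burkholder's inequality $\E(Z-\E Z)^4\le C\,\E Q^2$~\cite{Bu} and the dual form of Doob's inequality~\cite{Ga}: for $x_t\ge0$, a monotone sequence of $\sigma$-algebras $\mathcal G_t$ and $q\ge1$,
\begin{equation}\label{doob}
\Bigl\|\sum_t\E(x_t|\mathcal G_t)\Bigr\|_q\le q\Bigl\|\sum_t x_t\Bigr\|_q .
\end{equation}
Near the Poisson threshold we group repetitions into clumps in the classical way and apply the Chen--Stein method.

\begin{theorem}[Theorem 2 of~\cite{AGG}]\label{AGG}
Let $(\chi_\alpha)$ be a finite family of indicators, and let each $\chi_\alpha$ be independent of the family of those with indices outside a set $B_\alpha\ni\alpha$. Then the total variation distance between $(\chi_\alpha)$ and a family of independent Poisson variables with the same means is at most $4(b_1+b_2)$, where
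$$
b_1=\sum_\alpha\sum_{\alpha'\in B_\alpha}\E\chi_\alpha\,\E\chi_{\alpha'},\qquad
b_2=\sum_\alpha\sum_{\alpha'\in B_\alpha\setminus\{\alpha\}}\E(\chi_\alpha\chi_{\alpha'}).
$$
\end{theorem}

Below, $C$ and $c$ are positive constants that may change from line to line. The symbol $\en$ denotes a {\it negligible} quantity, that is, one which is $O(n^{-a})$ for every $a$, uniformly in the other parameters. An event holds {\it with overwhelming probability} (w.o.p.) if its complement has negligible probability. A variable is {\it tame} if its modulus is bounded by a fixed power of $n$.

Suppose that groups of the variables $Y_t$ lie in $q$ intervals at mutual distances at least $m$. By induction, their joint law is within $(q-1)\beta_n(m)$ of the product law in total variation. We call such groups {\it almost independent}. Treating them as independent changes the mean of a tame variable by $\en$.

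\section{Proof of Theorem~\ref{main} for Decomposable Statistics}

Let $J$ be an interval of indices and $Y_J=(Y_t)_{t\in J}$. For $t\in J$ put
$$
W_t=[t,t+2m)\cap J,\qquad x_{t,w}=\sum_{u\in W_t}\I\{w\in Y_u\}.
$$
Then
\begin{equation}\label{x}
\sum_w x_{t,w}\le2m^2,\qquad \sum_t x_{t,w}\le 2mN_w .
\end{equation}
Let $Y_J^t$ be obtained from $Y_J$ by drawing $Y_{W_t}$ anew from its conditional law given $Y_{J\setminus W_t}$. The pair $(Y_J,Y_J^t)$ is exchangeable. For a function $f$ of $Y_J$ put
$$
\Gamma(f)=\sum_{t\in J}\E\Bigl(\bigl(f(Y_J)-f(Y_J^t)\bigr)_+^2\,\Big|\,Y_J\Bigr).
$$

\begin{lemma}\label{ES}
Let $f$ be a tame function of $Y_J$.

{\rm(a)} If $f_t$ are tame functions of $Y_{J\setminus W_t}$, then $\D f\le\sum_t\E(f-f_t)^2+\en$.

{\rm(b)} If $\Gamma(f)\le\gamma^2$ w.o.p.\ for a number $\gamma\ge1$, then $f\le\E f+5m\gamma$ w.o.p.
\end{lemma}

\begin{lemma}\label{counts}
{\rm(a)} W.o.p., $|N_w-\lambda_w|\le\lambda_w/2+m^2$ for all $w$.

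{\rm(b)} Let $M_w=\sum_{t\in J}\E(x_{t,w}|Y_{J\setminus W_t})$. Then, w.o.p., $M_w\le Cm^4(1+\lambda_w)$ for all $w$ with $\lambda_w\ge1/n$.
\end{lemma}

\begin{proof}[Proof of Lemma~$\ref{ES}$]
(a) Let $\E_t$ be the conditional expectation given $Y_u$, $u\in J$, $u\le t$. Integrate $f_t$ over the variables to the right of $W_t$ with respect to their unconditional law. The result depends only on $Y_u$, $u<t$, and by~\eqref{mix} it differs from $\E_tf_t$ by $\en$ in $L^1$. All these variables are tame, so
\begin{equation}\label{dt}
\|(\E_t-\E_{t-1})f_t\|_2=\en .
\end{equation}
Now $\D f=\sum_t\|(\E_t-\E_{t-1})f\|_2^2$, and $\E_t-\E_{t-1}$ is an orthogonal projection. Writing $f=(f-f_t)+f_t$ gives~(a).

(b) Take $f_t=\E(f|Y_{J\setminus W_t})$. By exchangeability, (a) becomes
\begin{equation}\label{poin}
\D f\le\E\Gamma(f)+\en .
\end{equation}
Hence a median $a_0$ of $f$ is at most $\E f+2\gamma$. Put $a_j=a_0+4j\gamma$ and $\varphi_j=\min\{(f-a_j)_+,4\gamma\}$. Since $\Pp\{\varphi_j=0\}\ge1/2$, we have $\D\varphi_j\ge8\gamma^2\Pp\{f>a_{j+1}\}$. Also $\Gamma(\varphi_j)\le\Gamma(f)\I\{f>a_j\}$. Applying~\eqref{poin} to $\varphi_j$, we obtain
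$$
\Pp\{f>a_{j+1}\}\le\tfrac18\Pp\{f>a_j\}+\en .
$$
Therefore $\Pp\{f>a_m\}\le8^{-m}+\en$, which is negligible.
\end{proof}

\begin{proof}[Proof of Lemma~$\ref{counts}$]
(a) Split the indices into residue classes modulo $m$. Within a class the variables are almost independent, so we may treat them as independent. Let $N$ be the contribution of one class to $N_w$.

Since $\sum\lambda_w\le nm$, at most $nm$ cells have $\lambda_w>1$. For each of them Bernstein's inequality gives $\Pp\{|N-\E N|>\E N/2+m\}\le2e^{-m/5}$. For the other cells $\Pp\{N\ge m\}\le\lambda_w/m!$. The sum of these bounds over all cells and classes is negligible.

(b) Write $x_{t,w}=x_t^-+x_t^+$, where the two terms count the indices in $[t,t+m)$ and in $[t+m,t+2m)$. The groups $(Y_u)_{u<t+m}$ and $(Y_u)_{u\ge t+2m}$ are almost independent. Hence for every function $h$ of $Y_{J\setminus W_t}$ with $|h|\le1$,
$$
\E\bigl(h\,(x_t^--\E_{t-1}x_t^-)\bigr)=\en .
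$$
Thus $\E(x_t^-|Y_{J\setminus W_t})$ differs from $\E_{t-1}x_t^-$ by $\en$ in $L^1$. In the same way, $x_t^+$ may be conditioned only on the variables to the right of $W_t$. In each case the conditioning $\sigma$-algebras are now monotone in $t$.

Multiply $x_t^\pm$ by the indicator of the event in~(a), which again causes a negligible error. Then $\sum_tx_t^\pm\le m(2\lambda_w+m^2)$. By~\eqref{doob} with $q=m$ and Markov's inequality, each of the two sums of conditional expectations exceeds $em^2(2\lambda_w+m^2)$ with probability at most $e^{-m}$. There are at most $n^2m$ cells with $\lambda_w\ge1/n$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{main}$]
Decreasing $A$ if necessary, we may assume that it is bounded by a power of $n$. Replace $g_w'(k)$ by its value at the nearest integer of the range in~\eqref{A}, keeping $g_w(0)=0$. On this range $g_w$ changes by a constant, which is zero for all but finitely many $w$. By Lemma~\ref{counts}(a), $Z$ changes w.o.p.\ by a constant. Both statistics are tame, so it is enough to prove~\eqref{bound} for the new one. Dividing by $A$, we may assume that
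\begin{equation}\label{A1}
|g_w'(k)|\le1,\qquad |g_w''(k)|\le(1+\lambda_w)^{-1}\qquad\text{for all }k\text{ and }w.
\end{equation}
Deleting the particles with indices in $[t,t+2m)$ changes $Z$ by at most $2m^2$. So~\eqref{dt} gives
\begin{equation}\label{dsmall}
|d_t|\le5m^2\quad\text{w.o.p.}
\end{equation}

{\it Step 1: the conditional variance as a norm.} Fix $i\le n$. Let $y$ and $z$ denote values of $(Y_t)_{t\le i}$ and $(Y_t)_{t\ge i+m}$, and let $N_w(y)$, $N_w(z)$ be the corresponding contents of the cell $w$. Put
$$
F(y,z)=\sum_wg_w\bigl(N_w(y)+N_w(z)\bigr),\qquad f(y)=\sqrt{\D_zF(y,z)},
$$
where $\E_z$ and $\D_z$ refer to the unconditional law of $z$. Since $|Z-F|\le m^2$, condition~\eqref{mix} gives
\begin{equation}\label{Vf}
\bigl|\sqrt{V_i}-f\bigr|\le m^2+1\quad\text{w.o.p.}
\end{equation}
Fix $y$. Let $h(z)=(F(y,z)-\E_zF(y,z))/f(y)$, with $h=0$ if $f(y)=0$, and put
$$
c_w=c_w(y)=\max_{0\le k\le n}\bigl|\E_z\bigl(h(z)\,g_w'(k+N_w(z))\bigr)\bigr|\le1 .
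$$
We have $f(y)=\E_z(hF(y,z))$, and $f(y')\ge\E_z(hF(y',z))$ for every $y'$. Therefore
\begin{equation}\label{lip}
f(y)-f(y')\le\sum_wc_w(y)\,|N_w(y)-N_w(y')| .
\end{equation}

{\it Step 2: bounds for the coefficients.} We claim that for every $y$
\begin{equation}\label{bessel}
c_w^2\le4\lambda_w,\qquad \sum_w(1+\lambda_w)c_w^2\le5m^3 .
\end{equation}
The first bound holds because $\D_zg_w'(k+N_w(z))\le4\Pp\{N_w\ge1\}$.

For the second, take any finite set of cells and let $\Sigma$ be the part of the sum over this set. Let $k_w$ be the maximizing values of $k$, and put
$$
G(z)=\sum_w\pm(1+\lambda_w)c_w\bigl(g_w'(k_w+N_w(z))-g_w'(k_w)\bigr),
$$
with the signs chosen so that $\E_z(hG)=\Sigma$. Then $\Sigma^2\le\D_zG$. By~\eqref{A1}, $|G|\le nm$, and deleting the particles of $W_t$ changes $G$ by at most $\sum_wc_wx_{t,w}$; here $J=[i+m,n]$. Lemma~\ref{ES}(a), the Cauchy--Schwarz inequality and~\eqref{x} yield
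$$
\Sigma^2\le2m^2\sum_t\sum_wc_w^2\,\E x_{t,w}+\en\le4m^3\Sigma+\en .
$$
The error is uniform in $y$ and in the set of cells. This proves~\eqref{bessel}.

{\it Step 3: concentration.} Now let $J=[1,i]$, and let $x'_{t,w}$ be the value of $x_{t,w}$ for $Y_J^t$. By~\eqref{lip} and~\eqref{x},
$$
\bigl(f(Y_J)-f(Y_J^t)\bigr)_+^2\le4m^2\sum_wc_w^2\,(x_{t,w}+x'_{t,w}),
$$
where $c_w=c_w(Y_J)$. Condition on $Y_J$ and sum over $t$. By the first bound in~\eqref{bessel}, the cells with $\lambda_w<1/n$ contribute at most $64m^4$. Using Lemma~\ref{counts} and the second bound, we obtain w.o.p.
$$
\Gamma(f)\le64m^4+4m^2\sum_{w:\lambda_w\ge1/n}c_w^2\,(2mN_w+M_w)\le Cm^9 .
$$
Lemma~\ref{ES}(b) and~\eqref{Vf} now give $\sqrt{V_i}\le\sqrt{\E V_i}+Cm^6$ w.o.p. Since $\E V_i\le\sigma^2$, it follows that
$$
V_i-\E V_i\le C(m^6\sigma+m^{12})\quad\text{w.o.p.}
$$
Substitute this and~\eqref{dsmall} in~\eqref{varQ}. All variables are tame and $\sum\E d_t^2=\sigma^2$, so
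$$
\sum_t\E d_t^4+\D Q\le C\sigma^2(m^6\sigma+m^{12})+\en .
$$
The first bound in~\eqref{bound} is trivial for $\sigma<m^6$ and follows from Theorem~\ref{HB} otherwise. The second follows from Burkholder's inequality.
\end{proof}

\section{Proofs of Theorems~\ref{expl} and~\ref{tuples} for Repetitions}

To apply Theorem~\ref{main}, it is enough to show that $\sigma\ge m^7A$. We start with a general lower bound for the variance.

Suppose that $\Pp\{w\in Y_t\}\le p_w$ for all $t$, with equality for $t\le n-m$. Fix $k\ge1$. Let $T$ be the set of multiples of $10m$ in $[1,n-10m]$. For $t\in T$ put $U_t=(t-m,t+m)$, and let $u_{t,w}$ be the number of particles in the cell $w$ with indices in $U_t$. For $I\subset T$, let $N_w^I$ and $Z^I$ be the values of $N_w$ and $Z$ after deleting the particles of all the windows $U_t$, $t\in I$. For $|I|=k$ put
\begin{equation}\label{G}
G_I=\sum_{I'\subset I}(-1)^{|I'|}Z^{I'}
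=\sum_w\ \sum_{0\le j_t<u_{t,w},\ t\in I}g_w^{(k)}\Bigl(N_w^I+\sum_{t\in I}j_t\Bigr).
\end{equation}
Let $B_w$ be the maximum of $|g_w^{(k)}(j)|$ over $|j-\lambda_w|\le\lambda_w/2+2m^2$, and let
$$
\delta=\sum_wp_wB_w\quad\text{if }k=1,\qquad \delta=\sup_wp_wB_w\quad\text{if }k\ge2 .
$$

\begin{lemma}\label{low}
Let $\Sc$ be a set of cells with $\pi=\sum_{w\in\Sc}p_w^k\ge n^{-k}$. Let $\theta\ge n^{-2}$ satisfy $m^{k+1}\delta=o(\theta)$ and
\begin{equation}\label{plant}
\sum_{w\in\Sc}\E\Bigl(G_I\prod_{t\in I}\I\{w\in Y_t\}\Bigr)\ge\theta\pi/2\quad\text{for all }I\subset T,\ |I|=k.
\end{equation}
Then $\D Z\ge c\,m^{-k-1}\theta^2n^k\pi$. Condition~\eqref{plant} holds if $g_w^{(k)}\ge0$ for all $w$, and $\E g_w^{(k)}(N_w^I)\ge\theta$ for all $w\in\Sc$ and all such $I$.
\end{lemma}

\begin{proof}
Put $h_I=\sum_{w\in\Sc}\prod_{t\in I}(\I\{w\in Y_t\}-p_w)$ and $H=\sum_{|I|=k}h_I$. The variables $Y_t$, $t\in T$, are almost independent. For independent variables the $h_I$ are centered and orthogonal. Moreover, $h_I$ is an orthogonal projection of $\sum_{w\in\Sc}\prod_{t\in I}\I\{w\in Y_t\}$, which is bounded by $m$ and has mean $\pi$. Hence
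$$
\E H=\en,\qquad \E H^2\le\binom{|T|}{k}m\pi+\en .
$$
Each $Y_t$ is almost independent of the variables outside $U_t$. So $\E(Z^{I'}h_I)=\en$ for nonempty $I'\subset I$, and $\E(Zh_I)=\E(G_Ih_I)+\en$.

Expand the product in $h_I$. The term that contains all $k$ indicators gives the left side of~\eqref{plant}. In any other term some $t_0\in I$ has no indicator. By~\eqref{G} and Lemma~\ref{counts}(a), w.o.p.\ $|G_I|\le\sum_vB_v\prod_{t\in I}u_{t,v}$. The windows are almost independent, and the mean of this bound over the window $U_{t_0}$ is at most $2^km^{k+1}\delta$. Such a term therefore has modulus at most $2^km^{k+1}\delta\pi+\en$.

Thus $\E(Zh_I)\ge\theta\pi/3$. The inequality $\D Z\ge\mathrm{cov}(Z,H)^2/\E H^2$ gives the required bound.

For the last statement, note that $G_I\ge g_w^{(k)}(N_w^I)$ if $w\in Y_t$ for all $t\in I$, and that the family $(N_w^I)_w$ is almost independent of $(Y_t)_{t\in I}$.
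\end{proof}

\begin{proof}[Proof of Theorem~$\ref{expl}$]
(a) Put $p^*=\max p_w$ and $\lambda^*=np^*$. Here $g^{(k)}(j)=\binom j{r-k}\ge0$ for $k\le r$, and we can take $A=C(\lambda^*+m^2)^{r-1}$. Let $\Sc^*=\{w:\lambda_w\ge\lambda^*m^{-3}\}$. We consider three cases.

Let $\lambda^*\le m^{20}$. Apply Lemma~\ref{low} to all cells with $k=r$, $\theta=1$, $\delta=p^*$. This gives $\sigma^2\ge cm^{b-r-1}$, while $A\le Cm^{20(r-1)}$.

Let $\lambda^*>m^{20}$ and $\sum_{w\in\Sc^*}p_w\le m^{-3}$. For $w\in\Sc^*$ we have $N_w^I\ge\lambda_w/3$ w.o.p. Apply the lemma to one most probable cell with $k=1$ and $\theta=cA$. Splitting the sum for $\delta$ according to $\Sc^*$, we find $\delta\le Cm^{-3}A$. Hence $\sigma^2\ge cm^{-2}A^2\lambda^*\ge cm^{18}A^2$.

Let $\lambda^*>m^{20}$ and $\sum_{w\in\Sc^*}p_w>m^{-3}$, so that $|\Sc^*|\ge m^{-3}/p^*$. Apply the lemma to $\Sc^*$ with $k=2$, $\theta=c(\lambda^*m^{-3})^{r-2}$ and $\delta\le Cp^*(\lambda^*)^{r-2}$. This gives $\sigma^2\ge cm^{-6r}A^2/p^*$.

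In every case $\sigma\ge m^7A$ if $b$ is large enough.

(b) For $g(j)=j\ln j$ we have $1/(j+1)\le g''(j)\le2/(j+1)$. So we can take $A=Cm^2$, and $\delta\le Cm^2/n$ for $k=2$. By Jensen's inequality, $\E g''(N_w^I)\ge1/(1+\lambda_w)$. The hypothesis implies $n\ge m^b$.

Discard the at most $m^6$ cells with $p_w>m^{-6}$. Divide the others into the class $\lambda_w\le1$, numbered $j=0$, and the classes $2^{j-1}<\lambda_w\le2^j$, $j\ge1$. There are at most $m$ classes, so one of them has $\sum\min\{\lambda_w^2,1\}\ge m^{b-2}$. Apply Lemma~\ref{low} to it with $\theta=2^{-j-1}\ge m^6/(4n)$. We obtain $\sigma^2\ge cm^{b-5}$.

(c) We have $n-\zeta=\sum_w(N_w-1)_+$, and $g''(j)=\I\{j=0\}$ for $g(j)=(j-1)_+$. Again $A=Cm^2$ and $\delta\le Cm^2/n$, and the hypothesis implies $n\Lambda\ge m^b$. We claim that
\begin{equation}\label{empty}
\Pp\{N_w=0\}\ge c(\Lambda)>0\quad\text{if } np_w\le\Lambda .
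\end{equation}
Indeed, divide $[1,n]$ into $\lceil4\Lambda\rceil$ nearly equal intervals and remove the last $m$ indices of each. The remaining intervals are almost independent, and each misses $w$ with probability at least $1/2$. The removed indices hit $w$ with probability $O(m/n)$. Lemma~\ref{low} with $k=2$ and $\Sc=\{w:\lambda_w\le\Lambda\}$ now gives $\sigma^2\ge cm^{b-3}$.
\end{proof}

We turn to tuples and assume~\eqref{psi}. Put
$$
p^*(s)=\max_{|w|=s}p(w),\qquad P_r(s)=\sum_{|w|=s}p(w)^r,\qquad \mu_r=n^rP_r(s).
$$
The functions $p^*$ and $P_r$ are nonincreasing. For events determined by two disjoint intervals of letters,
\begin{equation}\label{qb}
\Pp(B_1\cap B_2)\le C\,\Pp(B_1)\Pp(B_2).
\end{equation}
Fix $j_0$ so that the factor $Ce^{-cj_0}$ in~\eqref{psi} is at most $1/2$. Any words $u,v$ can then be {\it joined} by a word $z$ of length $j_0$ so that $p(uzv)\ge cp(u)p(v)$. Consequently,
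\begin{equation}\label{mult}
c\le\frac{p^*(i+j)}{p^*(i)p^*(j)}\le C,\qquad P_r(i+j)\ge cP_r(i)P_r(j).
\end{equation}
Applying~\eqref{psi} to letters at a large fixed spacing, we also get $p^*(s)\le Ce^{-cs}$. Hence $P_r(s)\le Ce^{-cs}$.

\begin{lemma}\label{gap}
For $r\ge2$, the ratio $a(s)=P_r(s)/p^*(s)^r$ satisfies $a(s)\ge ce^{cs}$.
\end{lemma}

\begin{proof}
We have $a\ge1$, and $a(i+j)\ge ca(i)a(j)$ by~\eqref{mult}. So it suffices to show that $a$ is unbounded. Suppose that it is bounded.

Call a word {\it maximal} if it is most probable for its length. By~\eqref{qb} and~\eqref{mult}, every subword $z$ of a maximal word has $p(z)\ge cp^*(|z|)$. The number of such subwords of each length is therefore bounded. Since $p^*(s)\to0$, there is a word $z$ with $p(z)>0$ that lies in no maximal word.

Join a maximal word $u$, the word $z$ and a maximal word $v$ into a word of length $s$. Its probability is at least $c_zp^*(s)$, with $c_z>0$. Every occurrence of $z$ in it meets the middle part, so the word determines $|u|$ up to a bounded number of possibilities. Varying $|u|$, we obtain at least $cs$ such words for large $s$. Thus $a(s)\to\infty$, a contradiction.
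\end{proof}

\begin{lemma}\label{rep}
Let $t_1<\ldots<t_r$, and let $d_1,\ldots,d_{r-j}$ be those gaps $t_{i+1}-t_i$ that are less than $s$. The $s$-tuples starting at $t_1,\ldots,t_r$ coincide with probability at most
$$
CP_r(s)^{j/r}e^{-c(d_1+\ldots+d_{r-j})}.
$$
In particular, $\E\xi_r\le C(\mu_r+\mu_r^{1/r})$.
\end{lemma}

\begin{proof}
The common word $w$ has every $d_i$ as a period. It is therefore determined by its suffix $w^{(i)}$ of length $d_i$, and this suffix is what the letters added after the gap $d_i$ must spell. By~\eqref{qb}, the probability is at most $C\sum p(w)^j\prod_ip(w^{(i)})$, where the sum is over the words with these periods. H\"older's inequality with $r$ factors bounds the sum by $P_r(s)^{j/r}\prod_iP_r(d_i)^{1/r}$. For the last statement, note that given short gaps leave $O(n^j)$ choices of the positions.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{tuples}$]
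If $\mu_r\ge1$, then $s=O(\ln n)$, and the positions with gaps at least $s+j_0$ give $\E\xi_r\ge c\mu_r$. With Lemma~\ref{rep}, this shows that $\E\xi_r\to\infty$ if and only if $\mu_r\to\infty$. In (b) and (c) we put $r=2$.

{\it Necessity.} If $\E\xi_r$ is bounded along a subsequence, then $\xi_r\le C$ with probability at least $1/2$. On this event each of the relevant statistics takes a bounded number of values. So it has an atom of mass bounded away from zero and is not asymptotically normal.

{\it Sufficiency.} Let $\mu_r\to\infty$. Condition~\eqref{mix} holds with $m=\lceil\ln^{3/2}n\rceil$, and $e^{cs}$ eventually exceeds every fixed power of $m$. Put $\lambda^*=np^*(s)$. Passing to subsequences, we consider two cases.

{\it Case 1: $\mu_r\ge m^b$.} Theorem~\ref{expl} gives (a) at once. It gives (b) because, by Lemma~\ref{gap},
$$
\sum_w\min\{\lambda_w^2,1\}\ge\frac{\mu_2}{\max\{1,\lambda^*\}^2}\ge\min\{\mu_2,ce^{cs}\}.
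$$
It also gives (c) if $\lambda^*\le1$.

Let $\lambda^*>1$. Take a word of length $s_0$ with probability in $(0,1/n]$, let $v_j$ be its prefix of length $j$, and put $q_j=np(v_j)p^*(s-j)$. Then $q_0>1\ge q_{s_0}$, and $q_{j+1}\ge cq_j$ by~\eqref{energy}. So $c\le q_j\le1$ for some $j\le s_0$. All words of length $s$ with prefix $v_j$ have $\lambda_w\le C$. Joining $v_j$ to every word of length $s-j-j_0$, we see that the sum of $\lambda_w^2$ over these words is at least
$$
cn^2p(v_j)^2P_2(s-j)\ge c\,a(s-j)\ge ce^{c(s-s_0)}\ge m^b .
$$
Theorem~\ref{expl}(c) applies.

{\it Case 2: $\mu_r<m^b$.} Since $P_r(s)\ge|\A|^{-(r-1)s}$, we have $s\ge c\ln n$. Lemma~\ref{gap} then gives $\lambda^*\le n^{-c}$. Let $Z$ be $\xi_r$, $\eta/(2\ln2)$ or $n-\zeta$ in (a), (b) or (c), respectively. We can take $A=Cm^{2r}$. If $\sigma\ge m^7A$, Theorem~\ref{main} finishes the proof. Otherwise it gives
\begin{equation}\label{four}
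\|Z-\E Z\|_4\le m^{C}.
\end{equation}
In (b) and (c), $Z=\xi_2$ unless $\xi_3>0$. The latter event has probability $O(n^{-c})$ by Lemma~\ref{rep}, since $\mu_3\le\lambda^*\mu_2$.

We approximate $\xi_r$ by a compound Poisson variable. Let $L=m^\kappa$, where $\kappa$ is a large integer. Let $K=\lfloor n/L\rfloor$, and consider the blocks of indices $((i-1)L,iL-m]$, $i\le K$. For a set $I$ of $r$ blocks, let $f_I$ be the number of repetitions with one index in each block of $I$.

For a small fixed $\epsilon>0$, the probability that any of the $n$ tuples has a period at most $\epsilon s$ does not exceed $s|\A|^{\epsilon s}\lambda^*=O(n^{-c})$. By Lemma~\ref{rep}, repetitions of other words with some gap at most $L$ have expected number $O(n^{-c})$. Repetitions with all gaps greater than $L$ and an index outside the blocks have expected number $O(\mu_rm/L)$. Thus
\begin{equation}\label{tv}
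\Pp\Bigl\{Z\ne\sum_If_I\Bigr\}=O(m^{b+1-\kappa}).
\end{equation}

The blocks are almost independent, and we replace them by independent ones. Apply Theorem~\ref{AGG} to the indicators $\I\{f_I=j\}$, $j\ge1$, declaring two of them neighbors if their sets $I$ intersect. Since $\sum_I\Pp\{f_I>0\}\le\mu_r$, we have $b_1\le C\mu_r^2/K$. Suppose that $I'\ne I$ meets $I$ and $f_{I'}>0$. Then all blocks of $I'\setminus I$ contain the same one of the at most $L$ words of a shared block. Given the blocks of $I$, the expected number of such $I'$ is at most $CL\lambda^*$. Hence $b_2\le C\mu_rL\lambda^*$.

So $\sum f_I$ is within $O(n^{-c})$ in total variation of a compound Poisson variable $\Pi$ whose $j$th cumulant is $\binom Kr\E f_I^j$. In particular,
$$
\D\Pi\ge\binom Kr\E f_I=\binom Kr(L-m)^rP_r(s)\ge c\mu_r .
$$

Next we bound the fourth cumulant. Let $\mathbf t$ and $\mathbf t'$ be two vectors of positions in the blocks of $I$, and let $d=\max_i|t_i-t_i'|\ge1$. Condition on all blocks except one in which this maximum is attained. If both vectors are repetitions, this block must contain the common word of $\mathbf t$ and $\min\{d,s\}$ further prescribed consecutive letters. By~\eqref{qb}, both are repetitions with probability at most $CP_r(s)e^{-c\min\{d,s\}}$.

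If all repetitions lie within distance $d$ of $\mathbf t$, then $f_I\le(2d+1)^r$. Summing over the farthest repetition $\mathbf t'$, we obtain
$$
\E f_I^4=\sum_{\mathbf t}\E\bigl(f_I^3\,\I\{\mathbf t\text{ is a repetition}\}\bigr)
\le CL^rP_r(s)\Bigl(1+\sum_{d\le L}d^{4r}e^{-c\min\{d,s\}}\Bigr).
$$
The last sum is bounded because $s\ge c\ln n$. Hence the fourth cumulant of $\Pi$ is $O(\mu_r)=o((\D\Pi)^2)$. This is Lyapunov's condition for a compound Poisson law, so $\Pi$ is asymptotically normal. Also $\|\Pi-\E\Pi\|_4\le m^C$.

Couple $Z$ and $\Pi$ so that $R=Z-\Pi$ vanishes outside an event of probability $\tau=O(m^{b+1-\kappa})$; this is possible by~\eqref{tv}. By~\eqref{four}, $\|R-\E R\|_4\le m^C$, with $C$ independent of $\kappa$. Since $R=0$ with probability at least $1/2$, also $\|R\|_4\le3m^C$. For large $\kappa$ we get $\|R\|_2\le\tau^{1/4}\|R\|_4\to0$. Thus $Z$ is asymptotically normal.
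\end{proof}

It remains to justify the first statement of Remark~\ref{rem}. A word $w$ of length $s<s_0$ with $p(w)>0$ extends to a word of length $s_0-1$ with probability greater than $1/n$. By~\eqref{qb}, $\lambda_w\ge ce^{c(s_0-s)}$, and Lemma~\ref{counts}(a) applies.

\section{Proof of Theorem~\ref{all} for Words of All Lengths}

Here the cells are the words of length at most some $s_1<m$, and $Y_t$ is the set of those that start at position $t$ of $X_1\ldots X_n$. We choose $s_1$ so that w.o.p.\ no word of length $s_1$ occurs twice. Then w.o.p.
$$
\binom{n+1}2-\zeta_n^{(1)}=\sum_w(N_w-1)_+,\qquad \zeta_n^{(2)}=\sum_w\I\{N_w\ge2\}.
$$
All these variables are tame, so it suffices to treat the right sides. For both of them $A=Cm^2$, and $\delta\le Cm^2/n$ in Lemma~\ref{low} with $k=2$ and $p_w=p(w)$.

\begin{proof}[Proof of Theorem~$\ref{all}$\/{\rm(a)}]
Fix a small $\epsilon>0$, and put $l=\lceil n^\epsilon\rceil$, $s_1=3l^2$, $m=4l^2$. Then~\eqref{mix} holds.

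Suppose that the $s_1$-tuples at $t$ and $t+d$ coincide, and let $d'$ be the least multiple of $d$ with $d'\ge l$. Then $X_u=X_{u-d'}$ at the $l$ positions $u=t+d+jl$, $2\le j\le l+1$. Imposing these equalities one by one, we see that their probability is at most $p^*(1)^l+l\beta(l)=\en$. In the same way $p^*(s_1)=\en$.

The words with $np(w)>1$ form a tree of depth less than $s_1$. Their one-letter extensions outside the tree define a partition of the sample space into events of probability at most $1/n$. So the tree has at least $n/|\A|$ vertices and at least $n/(|\A|m)$ leaves. Every leaf satisfies $1<np(w)\le|\A|$. Apply Lemma~\ref{low} to the set of leaves, using~\eqref{empty}. This gives $\sigma^2\ge cn/m^4$.

On the other hand, Lemma~\ref{ES}(a) gives $\sigma^2\le Cnm^4$. By Theorem~\ref{main}, $\rho(\zeta_n^{(1)})\le Cm^2n^{-1/10}$. Since $\epsilon$ is arbitrarily small, both assertions follow.
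\end{proof}

\begin{proof}[Proof of Theorem~$\ref{all}$\/{\rm(b)}]
Put $m=\lceil\ln^{3/2}n\rceil$ and $s_1=\lfloor m/2\rfloor$. Condition~\eqref{mix} holds, and by Lemma~\ref{rep} w.o.p.\ no word of length $s_1$ is repeated. The function $g(j)=\I\{j\ge2\}$ is not convex, so we check~\eqref{plant} directly.

Fix a small $\alpha>0$, and let $s$ be the greatest length with $n^2P_2(s)\ge n^\alpha$. Then $n^2P_2(s)\le|\A|n^\alpha$ and $c\ln n\le s\le C\ln n$, uniformly in $\alpha\le1$. By Lemma~\ref{gap}, we can choose $\alpha$ and $\epsilon\in(0,1/2)$ so small that
\begin{equation}\label{rare}
np^*(s')\le|\A|^{\epsilon s}np^*(s)\to0\quad\text{for }(1-\epsilon)s\le s'\le s.
\end{equation}
Let $\Sc$ be the set of words of length $s$, so that $\pi=P_2(s)$. Let $I=\{t_1,t_2\}\subset T$. Write $\Pp'$ and $\E'$ for conditioning on the event that the $s$-tuples at $t_1$ and $t_2$ coincide. This event has probability $(1+o(1))\pi$, so negligible errors remain negligible under $\Pp'$. It is enough to show that
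\begin{equation}\label{goal}
\E'G_I\ge1 .
\end{equation}
Indeed, Lemma~\ref{low} then gives $\sigma^2\ge cn^\alpha/m^3$, and Theorem~\ref{main} applies.

By~\eqref{energy}, there is an integer $l$ with $c\ln n\le l\le s/2$ such that every shorter word of positive probability has probability at least $n^{-1/2}$. W.o.p.\ all such words have $N_w^I\ge2$ and contribute nothing to $G_I$.

Let $B$ be the event that some word of length $l$ occurs twice within one of the two segments $X_{t-4m}\ldots X_{t+4m}$, $t\in I$. We claim that $\Pp'(B)=O(n^{-c})$. Write one segment as $v_1wv_2$, where $w$ is the common $s$-tuple. By~\eqref{qb}, its $\Pp'$-probability is at most $Cp(v_1)p(w)^2p(v_2)/P_2(s)$. Fix the two positions of the repeated word; there are $O(m^2)$ choices. Then some $l'=\lfloor l/3\rfloor$ consecutive letters lie inside one of $v_1,w,v_2$ and are determined by the letters before them. Cut that word before and after these letters, apply~\eqref{qb}, and sum over the pieces from right to left. If the letters lie in $v_1$ or $v_2$, the result is at most $Cp^*(l')$. If they lie in $w$, after its first $i$ letters, the result is at most
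$$
C\,\frac{P_2(i)\,p^*(l')^2\,P_2(s-i-l')}{P_2(s)}\le C\,\frac{p^*(l')^2}{P_2(l')}\le Ce^{-cl'}
$$
by~\eqref{mult} and Lemma~\ref{gap}. This proves the claim.

Let $N_v'$ count the occurrences of $v$ that start at distance greater than $3m$ from $I$. Only words that start in both windows contribute to $G_I$. Outside $B$, such a word $v$ with $|v|\ge l$ occurs once in each segment and contributes $g''(N_v')=\I\{N_v'=0\}-\I\{N_v'=1\}$. Thus, outside an event of $\Pp'$-probability $O(n^{-c})$,
\begin{equation}\label{Glow}
G_I\ge\sum_v\I\{N_v'=0\}-\sum_{t\in U_{t_1}}\sum_{v\in Y_t}\I\{N_v'=1\}.
\end{equation}
The first sum runs over all positions of subwords of length at least $(1-\epsilon)s$ in the common tuple; outside $B$ these subwords are different. Both sides of~\eqref{Glow} are always $O(m^2)$, so the exceptional event changes their means by $o(1)$.

The family $(N_v')_v$ is independent, up to a negligible error, of the letters within distance $2m$ of $I$. These letters determine the conditioning event and the words over which we sum. By~\eqref{rare}, the first sum in~\eqref{Glow} therefore has $\Pp'$-mean at least $(\epsilon s)^2/3$.

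For the second sum, the covariance of the indicators of two occurrences of $v$ at distance $d$ is at most $Cp(v)p^*(d)$ if $d<|v|$, and at most $Cp(v)^2e^{-c(d-|v|)}$ otherwise. Hence $\D N_v'\le Cnp(v)$. Since $np(v)/2\le\E N_v'\le np(v)$, the Markov and Chebyshev inequalities give
$$
\Pp\{N_v'=1\}\le C\min\bigl\{np(v),\,1/(np(v))\bigr\}.
$$
Extending a word by $j$ letters multiplies its probability by at most $Ce^{-cj}$. So the sum of these bounds over the prefixes of any one word is at most $C$, and the second sum in~\eqref{Glow} has $\Pp'$-mean $O(m)$. Since $m=o(s^2)$, inequality~\eqref{goal} follows.
\end{proof}

\end{document}
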